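# Partial Protection under Budgeted Uncertainty: Asymptotically Sharp Bounds on the Probability of Violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear constraint with nonnegative variables, $n$ interval coefficients and a budget $\Gamma$ gives rise to $\binom n\Gamma$ inequalities, one for each choice of the deviating coefficients. The pessimistic approach requires all of them to hold, and the optimistic approach only one. We study the largest probability of violating the constraint when at most a fraction $\varepsilon$ of the inequalities fail and the coefficients are independent and symmetric. For $\Gamma\sim\Omega\sqrt n$ and $\varepsilon=e^{-\lambda\Gamma}$, with fixed $\Omega,\lambda>0$, we find the limit of this probability. It equals the limit for the pessimistic approach if and only if $\lambda\ge0.1792\ldots$ We also determine its logarithm asymptotically whenever $\frac\Gamma n\min\{\Gamma,\ln\frac1\varepsilon\}\to\infty$ and $\Gamma/n$ stays away from 1. A bound valid for every $n$ follows from a comparison inequality with a sharp exponent, whose form changes at $\Gamma/n=1/4$.

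**Keywords:** Robustness · Budgeted uncertainty · Probability of violation

## 1 Introduction

This paper concerns a single uncertain constraint of an optimization problem,

$$\tilde{\mathbf a}^T\mathbf x\le b,\qquad \mathbf x\in\mathbb R^n_+. \tag{1}$$

We adopt the probabilistic model of Bertsimas and Sim [2]. Namely, $\tilde a_j=\hat a_j+\xi_j\Delta_j$ for $j\in[n]=\{1,\dots,n\}$, where $\hat a_j$ is a nominal value, $\Delta_j\ge0$, and the $\xi_j$ are independent symmetric random variables with values in $[-1,1]$. Their distributions are otherwise unknown. We write $viol(\mathbf x)$ for the probability that (1) fails.

Fix an integer budget $1\le\Gamma\le n-1$ and let $\Phi=\{\boldsymbol\delta\in\{0,1\}^n:\sum_j\delta_j=\Gamma\}$. Each scenario $\boldsymbol\delta\in\Phi$ yields the inequality

$$\sum_{j\in[n]}(\hat a_j+\delta_j\Delta_j)x_j\le b. \tag{2}$$

The *pessimistic* approach [2] imposes (2) for every $\boldsymbol\delta\in\Phi$. It guarantees $viol(\mathbf x)\le\exp(-\Gamma^2/2n)$. The best possible guarantee, also found in [2], tends to $Q(\Omega)$ when $\Gamma/\sqrt n\to\Omega$, where $Q$ is the upper tail of the standard normal distribution.

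Guillaume, Kasperski and Zieliński [5] introduced the *optimistic* approach, in which (2) has to hold for just one $\boldsymbol\delta\in\Phi$. Their experiments show that it produces cheaper but riskier solutions, and they suggest aggregating the two points of view. The two approaches are the conjunction and the disjunction of the same inequalities, so we can pass from one to the other by counting. This leads to our question: *how many of the inequalities (2) must hold to guarantee a given probability of violation?*

The guarantees known to us do not answer it. The a priori bounds in [1, 2] assume feasibility on a whole uncertainty set. The sampling-and-discarding method [3] allows violated scenarios, but draws them from the true distribution. Norton, Takeda and Mafusalov [12] combine an optimistic budget with a pessimistic one and test the resulting model numerically. The closest idea is due to Nemirovski and Shapiro [11], who deduce high reliability from moderate reliability under an amplified noise. The scenarios in $\Phi$, however, are sparse and are not amplified. Finally, the general tail estimates in [7, 10] apply to sums of the kind that we compare, but they lose constant factors, also in the threshold.

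Let $V(n,\Gamma,\varepsilon)$ be the worst-case value of $viol(\mathbf x)$ when at most a fraction $\varepsilon$ of the inequalities (2) fail. We show the following.

- For all $n$, the value $V$ obeys an explicit bound (Corollary 1). It comes from an inequality with a sharp exponent between sums of random signs and sums of Bernoulli variables (Theorem 1).
- If $\Gamma/n$ stays away from 1 and $\frac\Gamma n\min\{\Gamma,\ln\frac1\varepsilon\}\to\infty$, then $\ln V$ is determined up to a factor $1+o(1)$ (Theorems 2 and 3).
- If $\Gamma/\sqrt n\to\Omega\in(0,\infty)$ and $\varepsilon=e^{-\lambda\Gamma}$ with fixed $\lambda>0$, then $V$ has an explicit limit. This limit is $Q(\Omega)$ exactly when $\lambda\ge0.1792\ldots$ (Theorem 4).

Thus, for budgets of order $\sqrt n$, a fraction $0.835^\Gamma$ of the scenarios may be given up without weakening the limiting guarantee of [2], while a fraction $0.836^\Gamma$ may not.

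## 2 Concept of Partial Protection

In this section we define the intermediate constraints and fix the notation. Given $\mathbf x$, put $w_j=\Delta_jx_j\ge0$ and $t=b-\hat{\mathbf a}^T\mathbf x$. A scenario $\boldsymbol\delta\in\Phi$ is *violated* if $\mathbf w^T\boldsymbol\delta>t$. For $\varepsilon\in[0,1)$, we call the pair $(\mathbf w,t)$ *$\varepsilon$-protected* if at most $\varepsilon|\Phi|$ scenarios are violated. The pessimistic and the optimistic approaches correspond to $\varepsilon=0$ and $\varepsilon=1-1/|\Phi|$, respectively. We study

$$V=V(n,\Gamma,\varepsilon)=\sup\Pr(\mathbf w^T\boldsymbol\xi>t),$$

where the supremum is over all $\varepsilon$-protected pairs and all admissible distributions of $\boldsymbol\xi$.

Conditionally on $|\xi_1|,\dots,|\xi_n|$, the variable $\mathbf w^T\boldsymbol\xi$ is a sum of independent random signs with weights $|\xi_j|w_j\le w_j$. Decreasing the weights preserves $\varepsilon$-protection. We can therefore assume from now on that each $\xi_j$ is uniform on $\{-1,1\}$.

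Throughout, we write

$$p=\Gamma/n,\qquad L=\ln(1/\varepsilon)\in(0,\infty].$$

In asymptotic statements $n\to\infty$, and both $\Gamma$ and $\varepsilon$ depend on $n$.

**Proposition 1.** *We always have $V\le1/2$, and $V=1/2$ if $\varepsilon\ge p$.*

*Proof.* Some scenario is not violated, so $t\ge0$, and symmetry gives $V\le1/2$. For $\mathbf w=(1,0,\dots,0)$ and $t=0$, a fraction $p$ of the scenarios is violated and the probability of violation is $1/2$. $\square$

Since $1-1/|\Phi|\ge1-1/n\ge p$, the optimistic approach has the same worst-case guarantee as the nominal constraint.

Let $H$ be the binary entropy with natural logarithms, and define

$$D(a\|q)=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q},\qquad I(\mu)=D\Big(\frac{1+\mu}2\Big\|\frac12\Big)=\sum_{k\ge1}\frac{\mu^{2k}}{2k(2k-1)}.$$

On $[0,1]$ the function $I$ is convex and increasing, $I(\mu)/\mu^2$ is continuous, and $\mu^2/2\le I(\mu)\le\mu^2(1+\mu^2)/2$. We use the standard bounds

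$$D(a\|q)\le\frac{(a-q)^2}{q(1-q)},\qquad \frac{e^{nH(k/n)}}{n+1}\le\binom nk\le e^{nH(k/n)}. \tag{3}$$

For $u\ge0$ we have

$$\ln\cosh u=\max_{\mu\in[0,1]}\big(u\mu-I(\mu)\big),\qquad \ln(1-q+qe^u)=\max_{a\in[0,1]}\big(ua-D(a\|q)\big), \tag{4}$$

and the first maximum is attained at $\mu=\tanh u$. If a random variable $\pi\in[0,1]$ has mean $p$, then for every $q\in(0,1)$,

$$\mathbb E\,D(\pi\|p)=H(p)-\mathbb E\,H(\pi)=\mathbb E\,D(\pi\|q)-D(p\|q). \tag{5}$$

## 3 Illustrative Example

In this section we describe the instances that give all our lower bounds. Let $\mathbf 1_s$ be the vector of $s$ ones followed by $n-s$ zeros, and let $S_s=\xi_1+\dots+\xi_s$.

Suppose that $\Gamma/\sqrt n\to\Omega\in(0,\infty)$. Fix $0<\beta\le\tau<1$ and take $\mathbf w=\mathbf 1_{\lfloor\beta n\rfloor}$. For large $n$ the pessimistic approach requires $t\ge\Gamma$, and the optimistic one only $t\ge0$. Choose $t=\tau\Gamma$. Hoeffding's bound for sampling without replacement [8] and the central limit theorem give

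$$(\mathbf w,t)\text{ is }e^{-\Gamma D(\tau\|\beta)}\text{-protected if }\tau>\beta,\qquad \Pr(\mathbf w^T\boldsymbol\xi>t)\to Q\big(\Omega\tau/\sqrt\beta\big). \tag{6}$$

For instance, let $\beta=1/20$. With $\tau=1/4$ we use a quarter of the pessimistic slack, and the fraction of violated scenarios is below $e^{-0.22\Gamma}$. By Theorem 4, this fraction alone certifies the limiting guarantee $Q(\Omega)$. With $\tau=1/5$ the fraction is still below $e^{-0.13\Gamma}$, but the probability of violation tends to $Q(\sqrt{0.8}\,\Omega)>Q(\Omega)$.

For other budgets it is convenient to use the pair

$$P(s,\mu)=\big(\mathbf 1_s,\ \lceil\mu s\rceil-\tfrac12\big),\qquad p<\mu\le1.$$

Its probability of violation is $\Pr(S_s\ge\mu s)$. By [8], with the first $s$ coordinates viewed as the sample,

$$P(s,\mu)\text{ is }e^{-sD(\mu\|p)}\text{-protected}. \tag{7}$$

For every $\eta>0$ there is a constant $C_\eta$ such that, for all $s\ge1$ and $\mu\in[0,1]$,

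$$-\ln\Pr(S_s\ge\mu s)\le(1+\eta)sI(\mu)+C_\eta. \tag{8}$$

Indeed, it suffices to check this along sequences with $s\to\infty$. After passing to a subsequence, either $\mu$ stays away from 0, or $\mu\to0$ and $s\mu^2\to\infty$, or $s\mu^2$ is bounded. These cases follow, respectively, from (3), the moderate deviation principle [4, Theorem 3.7.1], and the central limit theorem.

## 4 Bounding the Probability of Violation

In this section we compare the true noise with scenarios in which each coefficient deviates independently with probability $q\in(0,1)$. Define

$$\kappa(q)=\min_{q<\mu\le1}\frac{I(\mu)}{D(\mu\|q)}.$$

The minimum exists and is positive, because the ratio is positive, continuous, and tends to infinity as $\mu\downarrow q$.

**Theorem 1.** *Let $B_1,\dots,B_n$ be independent 0-1 variables with mean $q$. For all $\mathbf w\in\mathbb R^n_+$ and $t\in\mathbb R$,*

$$\Pr\Big(\sum_jw_j\xi_j>t\Big)\le\Pr\Big(\sum_jw_jB_j>t\Big)^{\kappa(q)}.$$

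*No larger exponent is valid for all $n$, $\mathbf w$ and $t$.*

The proof is an induction on a statement about two events, of the kind used for sumsets in the cube by Woodall [13] and by Hajela and Seymour [6].

*Proof.* Put $r=1/\kappa(q)$. For $\mu\in[0,1]$ and $a=\max\{\mu,q\}$ we have $rI(\mu)\ge D(a\|q)$. Hence (4) gives $(\cosh u)^r\le1-q+qe^{ru}$ for $u\ge0$. Substituting $y=e^{-2u}$, and using continuity at $y=0$, we get

$$\Big(\frac{1+y}2\Big)^r\le q+(1-q)y^{r/2},\qquad y\in[0,1]. \tag{9}$$

Let $F_k(t)=\Pr(\sum_{j\le k}w_j\xi_j>t)$ and $G_k(t)=\Pr(\sum_{j\le k}w_jB_j>t)$. We claim that

$$G_k\Big(\frac{t_1+t_2}2\Big)\ge\big(F_k(t_1)F_k(t_2)\big)^{r/2}\qquad\text{for all }t_1,t_2\in\mathbb R. \tag{10}$$

For $k=0$ both functions are the indicator of $(-\infty,0)$, so (10) holds. Let $k\ge1$, and for $i=1,2$ put

$$f_i=F_{k-1}(t_i-w_k),\qquad f_i'=F_{k-1}(t_i+w_k)\le f_i.$$

Then $F_k(t_i)=(f_i+f'_i)/2$. If $f_1f_2=0$, there is nothing to prove. Otherwise we can assume, by symmetry, that $y:=f'_1/f_1\ge f'_2/f_2$. Thus

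$$F_k(t_1)F_k(t_2)\le f_1f_2\Big(\frac{1+y}2\Big)^2.$$

Let $\bar t=(t_1+t_2)/2$. The number $\bar t-w_k$ is the midpoint of $t_1-w_k$ and $t_2-w_k$, while $\bar t$ is the midpoint of $t_1+w_k$ and $t_2-w_k$. The induction hypothesis therefore yields

$$G_k(\bar t)=qG_{k-1}(\bar t-w_k)+(1-q)G_{k-1}(\bar t)\ge(f_1f_2)^{r/2}\big(q+(1-q)y^{r/2}\big).$$

Together with (9), this proves (10). Taking $k=n$ and $t_1=t_2=t$ gives the required inequality.

For sharpness, fix $\mu\in(q,1)$ and take $\mathbf w=\mathbf 1_n$ and $t=\mu n$. By Cramér's theorem, the two probabilities are $e^{-nI(\mu)+o(n)}$ and $e^{-nD(\mu\|q)+o(n)}$. Every valid exponent is thus at most $I(\mu)/D(\mu\|q)$, and hence at most $\kappa(q)$. $\square$

**Corollary 1.** *For all $n,\Gamma,\varepsilon$ and every $q\in(0,1)$,*

$$V(n,\Gamma,\varepsilon)\le\big(\varepsilon+\Pr(\mathrm{Bin}(n,q)>\Gamma)\big)^{\kappa(q)}.$$

*Proof.* Given $\sum_jB_j=k\le\Gamma$, the support of $(B_j)$ is a uniform $k$-subset of $[n]$. Adding $\Gamma-k$ random elements produces a uniform scenario and does not decrease the weight. So, for an $\varepsilon$-protected pair, the conditional probability of $\sum_jw_jB_j>t$ is at most $\varepsilon$. Now apply Theorem 1. $\square$

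### 4.1 The Exponent

Let $z_0=4.9215\ldots$ be the unique root in $(1,\infty)$ of $z\ln z=2(z-1)$.

**Proposition 2.** *The function $\kappa$ has the following properties.*

(a) *If $q\ge1/4$, then $\kappa(q)=\ln2/\ln(1/q)$. If $q<1/4$, then $\kappa(q)<\ln2/\ln(1/q)$.*

(b) *The ratio $\kappa(q)/q$ extends to a positive continuous function on $[0,1)$, whose value at 0 is $z_0/\ln z_0=3.088\ldots$*

*Proof.* (a) The choice $\mu=1$ gives $\kappa(q)\le\ln2/\ln(1/q)$. Since $\cosh^2u\le(3+e^{2u})/4$ for $u\ge0$, every $\mu\ge1/4$ satisfies

$$D(\mu\|\tfrac14)=\sup_{u\ge0}\Big(2u\mu-\ln\frac{3+e^{2u}}4\Big)\le2I(\mu).$$

For $q<\mu$, the derivative of $D(\mu\|q)/\ln(1/q)$ with respect to $q$ has the sign of

$$D(\mu\|q)-\frac{\mu-q}{1-q}\ln\frac1q.$$

This is nonpositive by the convexity of $D(\cdot\|q)$ on $[q,1]$. Consequently, for $1/4\le q<\mu$,

$$\frac{D(\mu\|q)}{\ln(1/q)}\le\frac{D(\mu\|1/4)}{\ln4}\le\frac{I(\mu)}{\ln2},$$

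which proves the first claim. As $y\downarrow0$,

$$\frac{I(1-y)}{\ln2}=1-\frac{1+o(1)}{\ln4}\,y\ln\frac1y,\qquad \frac{D(1-y\|q)}{\ln(1/q)}=1-\frac{1+o(1)}{\ln(1/q)}\,y\ln\frac1y.$$

If $q<1/4$, the first expression is smaller than the second for small $y$. This proves the second claim.

(b) For $q\ge q_0>0$ we have $1/\kappa(q)=\max_{\mu\in[q_0,1]}D(\max\{\mu,q\}\|q)/I(\mu)$, so $\kappa$ is continuous on $(0,1)$. Next,

$$\frac q{\kappa(q)}=\max_{1\le z\le1/q}\frac{qD(zq\|q)}{I(zq)}.$$

The maximized ratio is at most $2\ln z/z$, because $D(zq\|q)\le zq\ln z$. As $q\to0$, it converges to $2(z\ln z-z+1)/z^2$ uniformly for bounded $z$. This limit function has its maximum at $z_0$, with value $\ln z_0/z_0$. $\square$

### 4.2 Sharpness of the Bound

We now show that Corollary 1 has the right exponent when $\varepsilon$ is small, but not exponentially small in $\Gamma$.

**Theorem 2.** *If $\limsup p<1$, $L=o(\Gamma)$ and $pL\to\infty$, then*

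$$V=\varepsilon^{(1+o(1))\kappa(p)}.$$

*Proof.* Fix $\eta\in(0,1)$ and let $q=(1-\eta)p$. By the Chernoff bound, $\Pr(\mathrm{Bin}(n,q)>\Gamma)\le e^{-\eta^2\Gamma/2}$, which is at most $\varepsilon$ for large $n$. Corollary 1 gives $V\le(2\varepsilon)^{\kappa(q)}$. By Proposition 2(b), $\kappa(q)/\kappa(p)\to1$ as $\eta\to0$, uniformly in $n$. Since $L\to\infty$, we get $-\ln V\ge(1-o(1))\kappa(p)L$.

Conversely, let $\mu$ attain the minimum defining $\kappa(p)$, and put $s=\lceil L/D(\mu\|p)\rceil$. We have

$$D(\mu\|p)=\frac{I(\mu)}{\kappa(p)}\ge\frac{p^2}{2\kappa(p)},$$

which is at least a constant multiple of $p$. Hence $s=o(n)$. The pair $P(s,\mu)$ is $\varepsilon$-protected by (7), and $sI(\mu)\le\kappa(p)L+\ln2$. As $\kappa(p)L\to\infty$, inequality (8) gives $-\ln V\le(1+o(1))\kappa(p)L$. $\square$

For large budgets the bound can give the exact limit. It is attained by instances with only finitely many uncertain terms, and the threshold for this behavior is $\Gamma=n/4$.

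**Corollary 2.** *Let $p\to p_0\in(0,1)$. If $p_0\ge1/4$, then $V(n,\Gamma,p^k)\to2^{-k}$ for every fixed integer $k\ge1$. If $p_0<1/4$, then $\liminf V(n,\Gamma,p^k)>2^{-k}$ for every sufficiently large fixed $k$.*

*Proof.* By (7), the pair $P(k,1)$ is $p^k$-protected, so $V\ge2^{-k}$. Apply Corollary 1 with a fixed $q<p_0$, and then let $q\uparrow p_0$. This gives $\limsup V\le p_0^{k\kappa(p_0)}$, which equals $2^{-k}$ when $p_0\ge1/4$.

If $p_0<1/4$, choose $\mu\in(p_0,1)$ with $I(\mu)/D(\mu\|p_0)<\ln2/\ln(1/p_0)$. Put $s=\lceil k\ln(1/p_0)/D(\mu\|p_0)\rceil+1$. By (7), the pair $P(s,\mu)$ is $p^k$-protected for large $n$. By (8), its probability of violation exceeds $2^{-k}$ once $k$ is large. $\square$

## 5 Exponentially Small Fractions of Violated Scenarios

In this section we assume that

$$\liminf\Gamma/\sqrt n>0,\qquad\limsup p<1,\qquad\liminf L/\Gamma>0. \tag{11}$$

It now matters that exactly $\Gamma$ coefficients deviate, and the exponent changes.

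Call $(\beta,\mu)$ *admissible* if $\beta\ge0$, $p\le\mu\le1$ and $\beta\mu<p$. Define $c\in(0,p]$ by $\beta\mu+(1-\beta)c=p$, and put

$$R_p(\beta,\mu)=\beta D(\mu\|p)+(1-\beta)D(c\|p)=\max_{0<q\le p}\big(\beta D(\mu\|q)-D(p\|q)\big). \tag{12}$$

The second equality follows from (5), and the maximum is attained at $q=c$. For $\ell\in(0,\infty]$ let

$$E(p,\ell)=\min\Big\{I(p),\ \inf\{\beta I(\mu):(\beta,\mu)\text{ admissible},\ R_p(\beta,\mu)\ge\ell\}\Big\},$$

where $\inf\emptyset=\infty$.

**Theorem 3.** *If (11) holds and $\Gamma/\sqrt n\to\infty$, then*

$$-\ln V=(1+o(1))\,nE(p,L/n).$$

We prove the theorem in Sect. 5.3, after three lemmas.

### 5.1 Properties of the Rate

**Lemma 1.** *The function $E(p,\cdot)$ is nondecreasing, and for $a\ge1$,*

$$E(p,a\ell)\le aE(p,\ell),\qquad E(p,\ell)\ge\tfrac12\min\{p^2,\ p(1-p)\ell\}.$$

*Proof.* Monotonicity is clear. Let $(\beta,\mu)$ be admissible with $R_p(\beta,\mu)\ge\ell$. If $a\beta\mu<p$, then $(a\beta,\mu)$ is admissible, and the last expression in (12) gives $R_p(a\beta,\mu)\ge a\ell$. Otherwise $a\beta I(\mu)\ge pI(\mu)/\mu\ge I(p)$. In both cases $E(p,a\ell)\le a\beta I(\mu)$. Since also $E(p,a\ell)\le aI(p)$, the first inequality follows.

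For the second one, use $I(p)\ge p^2/2$ and the following consequence of (3):

$$R_p(\beta,\mu)\le\frac{\beta\mu^2+(1-\beta)c^2-p^2}{p(1-p)}\le\frac{2\beta I(\mu)}{p(1-p)}.\qquad\square$$

The next lemma is the reason why vectors with equal nonzero weights are asymptotically the worst.

**Lemma 2.** *Let $q\in(0,1)$ and $\boldsymbol\mu\in[0,1]^n$. There are $\beta\in[0,1]$ and $\bar\mu\in(q,1]$ such that*

$$\frac1n\sum_jI(\mu_j)=\beta I(\bar\mu),\qquad\frac1n\sum_jD(\max\{\mu_j,q\}\|q)\le\beta D(\bar\mu\|q).$$

*Proof.* Define $g$ on $[0,\ln2]$ by $g(I(\mu))=D(\max\{\mu,q\}\|q)$. It vanishes on $[0,I(q)]$. For $\mu=\tanh u\in[q,1)$,

$$g'(I(\mu))=\frac1u\Big(\ln\frac{e^{2u}-1}2-\ln\frac q{1-q}\Big).$$

The expression in parentheses is concave in $u$, so $\{g'\ge a\}$ is an interval for every $a>0$. Hence $g$ is convex on some interval $[0,y_1]$ and concave on $[y_1,\ln2]$, where the second interval may be a single point.

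The ratio $g(y)/y$ is nondecreasing on the convex part, so it has a maximizer $y_0\ge y_1$, and $y_0>I(q)$. If $y_0<\ln2$, then $g'(y_0)=g(y_0)/y_0$. Replacing $g$ on $[0,y_0]$ by its chord therefore gives a concave function $\hat g\ge g$.

Let $\iota=\frac1n\sum_jI(\mu_j)$. Put $\beta=\min\{1,\iota/y_0\}$ and define $\bar\mu$ by $I(\bar\mu)=\max\{\iota,y_0\}$. Then $\iota=\beta I(\bar\mu)$, and Jensen's inequality gives

$$\frac1n\sum_jg(I(\mu_j))\le\hat g(\iota)=\beta D(\bar\mu\|q).\qquad\square$$

### 5.2 Counting the Violated Scenarios

Write $E=E(p,L/n)$, which is positive by Lemma 1. We show that a partially protected solution withstands every fractional deviation of sufficiently small entropy cost. The count combines the method of types (see [4]) with cyclic averaging, a standard device for counting subsets whose sum is at least the average, as in the problem of [9].

**Lemma 3.** *Assume (11), and fix $\eta\in(0,1)$ and an integer $K\ge0$. The following holds for all large $n$. Let $(\mathbf w,t)$ be $\varepsilon$-protected, and let $\boldsymbol\mu\in[0,1]^n$ satisfy $\sum_jI(\mu_j)\le(1-\eta)nE$. If $\boldsymbol\mu^\circ$ arises from $\boldsymbol\mu$ by raising at most $K$ entries to 1, then $\mathbf w^T\boldsymbol\mu^\circ\le t$.*

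*Proof.* Suppose that $\mathbf w^T\boldsymbol\mu^\circ>t$. All estimates below are uniform in $\mathbf w$, $t$, $\boldsymbol\mu$ and $\boldsymbol\mu^\circ$.

*Step 1: filling the budget.* By convexity, $I(\frac1n\sum_j\mu_j)\le(1-\eta)I(p)$. Since $I(\mu)/\mu^2$ is positive and continuous on $[0,1]$, we get $\sum_j\mu_j\le(1-\eta')\Gamma$ for some $\eta'>0$ depending only on $\eta$. Choose $q\in(0,p]$ so that the numbers $\pi_j=\max\{\mu_j,q\}$ sum to $\Gamma$.

Put $d=6\sqrt\Gamma\ln n$. By (11), $d\ln n=o(\Gamma)$. For large $n$ we have $\sum_j\mu_j^\circ\le\Gamma-d$, so there is a vector $\mathbf y$ with

$$\mu^\circ_j\le y_j\le\max\{\mu^\circ_j,\pi_j\},\qquad\sum_jy_j=\Gamma-d.$$

It satisfies $\|\mathbf y-\boldsymbol\pi\|_1\le d+2K$.

*Step 2: rounding.* Let $\rho=1+\Gamma^{-1/2}$. Divide $[n]$ into the block $\{j:y_j\le1/n\}$ and the blocks $\{j:\rho^{i-1}/n<y_j\le\rho^i/n\}$, $i\ge1$. Let $J_1,\dots,J_N$ be the nonempty blocks, so that $N\le2+2\sqrt\Gamma\ln n$. Put $n_i=|J_i|$ and $k_i=\lceil n_i\max_{j\in J_i}y_j\rceil\le n_i$. Then

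$$\sum_ik_i\le1+\rho\sum_jy_j+N\le\Gamma-d+1+\sqrt\Gamma+N\le\Gamma.$$

Increase some of the integers $k_i$, keeping $k_i\le n_i$, until they sum to $\Gamma$. Let $y'_j=k_i/n_i$ for $j\in J_i$. Then $\mathbf y'\ge\mathbf y\ge\boldsymbol\mu^\circ$ and $\|\mathbf y'-\boldsymbol\pi\|_1\le2d+2K$. The inequality $|H(a)-H(a')|\le H(|a-a'|)$ and the concavity of $H$ give

$$\sum_j|H(y'_j)-H(\pi_j)|\le nH\big(\|\mathbf y'-\boldsymbol\pi\|_1/n\big)=O(d\ln n)=o(\Gamma).$$

*Step 3: counting.* Arrange $J_i$ in a cycle. Each orbit of $k_i$-subsets under rotation has at most $n_i$ members, and their average weight is $\sum_{j\in J_i}w_jy'_j$. Hence at least $\binom{n_i}{k_i}/n_i$ subsets have at least this weight.

Choosing one such subset in each block gives a scenario of weight at least $\mathbf w^T\mathbf y'>t$. In particular, $\varepsilon>0$. By (3) and (5),

$$\varepsilon\ge(n+1)^{-2N}\exp\Big(\sum_jH(y'_j)-nH(p)\Big)\ge\exp\Big(-\sum_jD(\pi_j\|p)-o(\Gamma)\Big).$$

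Since $\liminf L/\Gamma>0$, it follows that $\sum_jD(\pi_j\|p)\ge(1-o(1))L$.

*Step 4: reduction to two levels.* Take $\beta$ and $\bar\mu$ from Lemma 2. By (5),

$$\beta D(\bar\mu\|q)-D(p\|q)\ge\frac1n\sum_jD(\pi_j\|p)\ge(1-o(1))\frac Ln>0.$$

This forces $\bar\mu>p$, because $\beta\le1$ and $D(\cdot\|q)$ increases on $[q,1]$. Moreover, $\beta\bar\mu I(p)/p\le\beta I(\bar\mu)<I(p)$, so $\beta\bar\mu<p$. Thus $(\beta,\bar\mu)$ is admissible, and (12) gives $R_p(\beta,\bar\mu)\ge(1-o(1))L/n$. By Lemma 1,

$$(1-\eta)E\ge\beta I(\bar\mu)\ge(1-o(1))E,$$

which is impossible for large $n$. $\square$

### 5.3 Proof of Theorem 3

Fix $\eta\in(0,1)$ and an $\varepsilon$-protected pair $(\mathbf w,t)$. Put $J=(1-\eta)nE$, and let $s$ be the number of nonzero weights. If $s\ln2\le J$, then Lemma 3, applied to the indicator of the support of $\mathbf w$, gives $t\ge\sum_jw_j$. In this case the constraint is never violated.

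Otherwise there is $u>0$ such that $\mu_j=\tanh(uw_j)$ satisfies $\sum_jI(\mu_j)=J$. Lemma 3 gives $t\ge\mathbf w^T\boldsymbol\mu$. By Markov's inequality and (4),

$$\Pr(\mathbf w^T\boldsymbol\xi>t)\le\exp\sum_j\big(\ln\cosh(uw_j)-uw_j\mu_j\big)=e^{-J}.$$

Hence $-\ln V\ge(1-o(1))nE$.

For the converse, note that $nE\to\infty$ and $E(p,(1+\eta)L/n)\le(1+\eta)E$ by Lemma 1. Therefore one of the following two cases occurs.

In the first case, $I(p)\le(1+\eta)E$. The pair $P(n,(\Gamma+1)/n)$ violates no scenario, and $I((\Gamma+1)/n)=(1+o(1))I(p)$.

In the second case, some admissible $(\beta,\mu)$ has $R_p(\beta,\mu)\ge(1+\eta)L/n$ and $\beta I(\mu)\le(1+2\eta)E$. Take $P(s,\mu)$ with $s=\lceil\beta n\rceil$, and let $c$ be as in (12). A uniform scenario has the distribution of $n$ independent Bernoulli variables with mean $c$, conditioned on their sum being $\Gamma$. By the Chernoff bound, (3) and (12), the fraction of violated scenarios is at most

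$$\frac{\Pr(\mathrm{Bin}(s,c)\ge\mu s)}{\Pr(\mathrm{Bin}(n,c)=\Gamma)}\le(n+1)e^{-sD(\mu\|c)+nD(p\|c)}\le(n+1)e^{-(1+\eta)L}.$$

This is at most $\varepsilon$ for large $n$. Also, $sI(\mu)\le(1+2\eta)nE+\ln2$.

In both cases (8) yields $-\ln V\le((1+\eta)(1+2\eta)+o(1))\,nE$. Letting $\eta\to0$ completes the proof. $\square$

## 6 Small Budgets

In this section we make the rate explicit for $\Gamma=o(n)$. We then find the limit of $V$ itself for budgets of order $\sqrt n$, which is the order needed in [2] for a fixed risk level. For $\lambda\in(0,\infty]$ define

$$h(\lambda)=\min\Big\{1,\ \inf\Big\{\frac{\tau^2}\beta:0<\beta\le\tau<1,\ D(\tau\|\beta)\ge\lambda\Big\}\Big\},$$

and, with $z_0$ from Sect. 4.1, let

$$\lambda^*=\frac2{z_0}-\ln\frac{z_0}{z_0-1}=0.1792\ldots$$

**Proposition 3.** *We have $h(\lambda)=1$ if and only if $\lambda\ge\lambda^*$. If $p\to0$ and $L/\Gamma\to\lambda\in(0,\infty]$, then $2E(p,L/n)/p^2\to h(\lambda)>0$.*

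*Proof.* The value $D(\tau\|\beta)$ is continuous and strictly decreasing in $\beta\in(0,\tau]$. Hence $h(\lambda)<1$ exactly when $\lambda<D(\tau\|\tau^2)$ for some $\tau\in(0,1)$. The function

$$D(\tau\|\tau^2)=\tau\ln(1+1/\tau)-\ln(1+\tau)$$

is positive on $(0,1)$ and tends to 0 at both ends. Its derivative is $\ln(1+1/\tau)-2/(1+\tau)$, which vanishes only when $1+1/\tau=z_0$. Its maximum is therefore $\lambda^*$.

For the second claim, let $\lambda$ be finite. For an admissible pair with $\beta>0$, put $\tau=\beta\mu/p\in[\beta,1)$ and $\tau'=(\beta-p\tau)/(1-p)$. The quantity $R_p(\beta,\mu)$ is the mutual information of two events with probabilities $\beta$ and $p$ whose intersection has probability $\beta\mu$. By the symmetry of mutual information,

$$R_p(\beta,\mu)=pD(\tau\|\beta)+(1-p)D(\tau'\|\beta).$$

Using (3) and $\tau-\beta\le\tau(1-\beta)$, we obtain

$$0\le R_p(\beta,\mu)-pD(\tau\|\beta)\le\frac{p^2\tau^2}{(1-p)\beta}\le\frac{2\beta I(\mu)}{1-p}. \tag{13}$$

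Fix $0<\beta\le\tau<1$ with $D(\tau\|\beta)\ge\lambda$, and let $\mu=p\tau/\beta$. For small $p$ the pair $(\beta,\mu)$ is admissible, $R_p(\beta,\mu)\ge\lambda p$, and $\beta I(\mu)\sim p^2\tau^2/(2\beta)$. Since also $I(p)\sim p^2/2$, we get $\limsup2E(p,\lambda p)/p^2\le h(\lambda)$.

Conversely, fix $\eta>0$ and consider an admissible pair with $R_p(\beta,\mu)\ge(1+\eta)\lambda p$ and $\beta I(\mu)\le I(p)$. By (13), $D(\tau\|\beta)\ge(1+\eta)\lambda-O(p)\ge\lambda$ for small $p$. Thus

$$\beta I(\mu)\ge\frac{p^2\tau^2}{2\beta}\ge\frac{p^2h(\lambda)}2,$$

and so $E(p,(1+\eta)\lambda p)\ge p^2h(\lambda)/2$. Lemma 1 now gives both the convergence and the positivity of the limit. The case $\lambda=\infty$ follows from $E(p,\lambda^*p)\le E(p,L/n)\le I(p)$, valid for large $n$. $\square$

In particular, if $\Gamma/\sqrt n\to\infty$, $\Gamma=o(n)$ and $L/\Gamma\to\lambda>0$, then Theorem 3 reads

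$$V=\exp\Big(-(h(\lambda)+o(1))\frac{\Gamma^2}{2n}\Big).$$

**Theorem 4.** *If $\Gamma/\sqrt n\to\Omega\in(0,\infty)$ and $L/\Gamma\to\lambda\in(0,\infty]$, then*

$$V\to Q\big(\Omega\sqrt{h(\lambda)}\big).$$

*This limit equals the limit $Q(\Omega)$ for the pessimistic approach if and only if $\lambda\ge\lambda^*$.*

*Proof.* Put $\zeta=\Omega\sqrt{h(\lambda)}>0$. The pair $(\mathbf 1_n,\Gamma)$ violates no scenario, and its probability of violation tends to $Q(\Omega)$. If $\beta<\tau$ and $D(\tau\|\beta)>\lambda$, then the pair in (6) is $\varepsilon$-protected for large $n$. Any $(\beta,\tau)$ in the definition of $h$ can be approximated by such pairs, by increasing $\tau$ slightly. Hence $\liminf V\ge Q(\zeta)$.

For the upper bound, note that (11) holds and $nE\to\zeta^2/2$ by Proposition 3. Fix $z\in(0,\zeta)$ and an integer $K\ge z^2$ with $z^2(1+z^2/K)<\zeta^2$. Let $n$ be large and let $(\mathbf w,t)$ be $\varepsilon$-protected. Assume that $w_1\ge\dots\ge w_n$, and put

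$$W=\sum_{j\le K}w_j,\qquad Y=\sum_{j>K}w_j\xi_j,\qquad\sigma^2=\sum_{j>K}w_j^2.$$

Lemma 3 with $\boldsymbol\mu=\mathbf 0$ gives $t\ge W$. If $\sigma=0$, the constraint is never violated, so assume that $\sigma>0$.

Suppose first that $w_K\le\sigma/\sqrt K$. Let $\mu_j=0$ for $j\le K$ and $\mu_j=zw_j/\sigma\le z/\sqrt K$ for $j>K$. Then $\sum_jI(\mu_j)\le z^2(1+z^2/K)/2$, which is a constant below $\zeta^2/2$. Lemma 3, with the first $K$ entries raised to 1, gives $t\ge W+z\sigma$. By the Berry–Esseen inequality,

$$\Pr(\mathbf w^T\boldsymbol\xi>t)\le\Pr(Y>z\sigma)\le Q(z)+\sum_{j>K}\frac{w_j^3}{\sigma^3}\le Q(z)+\frac1{\sqrt K}.$$

Suppose now that $w_K>\sigma/\sqrt K$. Let $M$ be the number of negative signs among $\xi_1,\dots,\xi_K$. Since $t\ge W$, a violation requires $Y>2Mw_K$. Chebyshev's inequality gives

$$\Pr(\mathbf w^T\boldsymbol\xi>t)\le\Pr\Big(M<\frac K4\Big)+\Pr\Big(Y>\frac{Kw_K}2\Big)\le\frac4K+\frac{4\sigma^2}{K^2w_K^2}\le\frac8K.$$

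Thus $\limsup V\le\max\{Q(z)+K^{-1/2},\,8/K\}$. Letting $K\to\infty$ and then $z\uparrow\zeta$ gives $\limsup V\le Q(\zeta)$. The last statement follows from Proposition 3. $\square$

## 7 Conclusion

We have connected the optimistic and the pessimistic budgeted constraints by counting the scenarios that a solution violates. For independent symmetric coefficients, this count yields a guarantee on the probability of violation. The guarantee is no better than the nominal one when the permitted fraction is at least $\Gamma/n$. For budgets of order $\sqrt n$ and fractions $e^{-\lambda\Gamma}$, it reaches the full limiting guarantee of the pessimistic approach exactly at $\lambda=\lambda^*$.

Two questions remain. When $\Gamma/\sqrt n\to\infty$ and $\frac\Gamma n\ln\frac1\varepsilon$ stays bounded, we have the bound of Corollary 1, but we have identified the limit of $V$ only in the cases of Proposition 1 and Corollary 2. Also, our results concern reliability and give no algorithm for optimizing over partially protected solutions. These solutions need not form a convex set, so efficient methods for finding good ones would be of interest.
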